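\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\rc}{\rho_{\rm C}}

\begin{document}

\title{Stepsize Schedules Alone Accelerate Distributed Gradient Tracking Beyond the Mixing Rate With Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we show that Distributed Gradient Tracking can converge much faster than its own consensus matrix mixes, with no momentum and no inner communication loop. If $\sigma$ is the essential spectral radius of that matrix, the best constant stepsize needs order $(1-\sigma)^{-1}$ iterations per digit of accuracy, even for scalar quadratic costs with equal curvatures. We lower the exponent to $1/2$, as in Chebyshev-accelerated consensus, by prescribing time-varying stepsizes. The mechanism is an exact two-step identity: the agents take a long step and then return to their starting point, which amplifies the mixing of the gradient trackers. For uniform curvatures, we find the minimax-optimal schedule. For heterogeneous curvatures and given weights with spectrum bounded away from $-1$, a multilevel schedule needs order $(1-\sigma)^{-1/2-\epsilon}$ iterations per digit, for every $\epsilon>0$. Finally, if the static weights are made sufficiently lazy, a periodic schedule of positive local stepsizes attains the exponent $1/2$ from every initial state, with a convergence factor that does not depend on the heterogeneity.
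\end{abstract}

\section{Introduction}
Distributed gradient tracking (DGT)~\cite{next,diging,quli} is a standard method for minimizing a sum of costs over a network. It converges to the exact optimizer, communicates once per iteration, and has a single tuning parameter. Much effort has gone into choosing this stepsize. Koloskova \emph{et al.}~\cite{koloskova} sharpened the admissible range. Tian \emph{et al.}~\cite{tian} computed the optimal constant stepsizes of two DGT variants for smooth strongly convex costs, and Ghaderyan and Werner~\cite{adgt} let each agent adapt its own stepsize. Wang \emph{et al.}~\cite{wang} studied scalar quadratic costs. They certified a stepsize in terms of the essential spectral radius $\sigma$ of the consensus matrix and the dispersion of the curvatures, and gave an adaptive rule that converges to it. They also proved that, for uniform curvatures and a dominant second eigenvalue, the best constant stepsize has convergence factor $\sqrt\sigma$.

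None of these guarantees improves on $\sigma$, the factor of plain consensus. This looks unavoidable, because the stepsize multiplies the gradient estimate and not the consensus matrix. Accordingly, methods whose complexity scales as $(1-\sigma)^{-1/2}$ modify the algorithm, through momentum or Chebyshev communication loops~\cite{scaman,kovalev,ogt}. In centralized optimization, on the other hand, time-varying stepsizes can replace momentum. This was shown by Young~\cite{young} for quadratics and, with a smaller gain, by Altschuler and Parrilo~\cite{silver} for convex functions. Those results improve the dependence on the condition number, on which the stepsize acts directly. They leave open whether a stepsize can improve the dependence on the network.

\subsubsection*{Contribution}
We show that it can, for the algorithm and the costs considered in~\cite{wang}. Our stepsizes are fixed independently of the iterates and of the local minimizers, and we measure the error of the last iterate.
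\begin{itemize}
\item For uniform curvatures, we solve the minimax problem over all common schedules of a given odd length (Theorem~\ref{thm:uniform}). Up to rounding, the optimal schedule needs at most twice as many iterations as Chebyshev consensus.
\item For heterogeneous curvatures and a given consensus matrix, we construct a schedule with factor $1-\Omega((1-\sigma)^{1/2+\epsilon})$ (Theorem~\ref{thm:general}). This is our main result. The curvature and consensus matrices do not commute, so no modal analysis is available.
\item After a static rescaling of the weights, positive periodic stepsizes give a factor $1-\Omega((1-\sigma)^{1/2})$, whatever the heterogeneity (Theorem~\ref{thm:periodic}).
\end{itemize}
To our knowledge, these are the first stepsize rules under which unmodified DGT beats the mixing rate in the worst case. They concern exact arithmetic, use very long steps, and require each agent to know its own curvature. The multiplicative constant in the error bound of Theorem~\ref{thm:general} depends on the instance.

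Several ingredients have precedents. Negative stepsizes were used for min-max problems in~\cite{negative}. Recursive arrangements of Chebyshev steps appear in multilevel preconditioning~\cite{amli} and in fractal schedules~\cite{fractal}. The last step of Theorem~\ref{thm:general} is a ratio normalization in the spirit of~\cite{pushsum,nrc}.

\textit{Organization:}
Section~\ref{sec:setup} states the design problem and the two-step identity. Section~\ref{sec:uniform} solves the problem for uniform curvatures, and Section~\ref{sec:general} treats the general case. Section~\ref{sec:periodic} gives the periodic schedule. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\section{Setup and Problem Formulation}\label{sec:setup}
\subsection{Quadratic Setting and Gradient Tracking Iteration}
A network of $N$ agents communicates through a matrix $W\in\mathbb R^{N\times N}$ supported on an undirected connected graph.

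\begin{assumption}\label{ass:graph}
The matrix $W$ is symmetric and doubly stochastic, and its eigenvalue $1$ is simple. All other eigenvalues lie in $[-\nu,\sigma]$, where $0\le\nu\le\sigma$ and $\sigma\in(0,1)$ are known.
\end{assumption}

\begin{assumption}\label{ass:cost}
Agent $i$ holds the cost $f_i(x)=\frac12h_i(x-b_i)^2$ with $x,b_i\in\mathbb R$ and $h_i>0$. A number $\kappa>\max_ih_i/\min_ih_i$ is known.
\end{assumption}

Let $x^\star$ minimize $\sum_if_i$. We write $h=\operatorname{col}(h_i)$, $H=\operatorname{diag}(h_i)$, $\bar h=\one^\top h/N$, $b=\operatorname{col}(b_i)$, and
\begin{equation*}
L:=I-W,\quad P:=\tfrac1N\one\one^\top,\quad g^\star:=H(x^\star\one-b).
\end{equation*}
Note that $\one^\top g^\star=0$. With stepsizes $\bm\alpha_k=\operatorname{diag}(\alpha_{i,k})$, the DGT iteration studied in~\cite{wang} reads
\begin{subequations}\label{eq:dgt}
\begin{align}
x_{k+1}&=W(x_k-\bm\alpha_ky_k),\\
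y_{k+1}&=Wy_k+H(x_{k+1}-x_k),
\end{align}
\end{subequations}
with $y_0=H(x_0-b)$.

Norms are Euclidean or induced. We use the following classical facts on the Chebyshev polynomials $T_k$~\cite{rivlin}. Among real polynomials of degree at most $k$ that equal $1$ at $\lambda=1$, the polynomial $T_k(\lambda/\sigma)/T_k(1/\sigma)$ has the least maximum modulus on $[-\sigma,\sigma]$. Moreover,
\begin{equation}\label{eq:cheb}
\rc^k\le\frac1{T_k(1/\sigma)}\le2\rc^k,\qquad \rc:=\frac{\sigma}{1+\sqrt{1-\sigma^2}},
\end{equation}
and $\log(1/\rc)\ge\sqrt{1-\sigma}$.

\subsection{Problem Statement: Acceleration Through Stepsizes}
A \emph{schedule} is a family of real stepsizes $\alpha_{i,k}$ that does not depend on $b$, on $x_0$, or on the iterates. It is \emph{common} if $\alpha_{i,k}$ does not depend on $i$.

\begin{problem}
Find a schedule for which $\|x_k-x^\star\one\|$ decays as fast as possible, as a function of $\sigma$.
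\end{problem}

Sections~\ref{sec:uniform} and~\ref{sec:general} rest on the following identity.

\begin{lemma}[Excursion identity]\label{lem:excursion}
Let $x_k=c\one$, and let $B\in\mathbb R$ satisfy $1+Bh_i\ne0$ for all $i$. If
\begin{equation}\label{eq:excursion}
\alpha_{i,k}=-B,\qquad \alpha_{i,k+1}=\frac{B}{1+Bh_i},
\end{equation}
then $x_{k+2}=c\one$ and $y_{k+2}=Y_By_k$, where
\begin{equation}\label{eq:YB}
Y_B:=(W-BLH)\,W.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first iteration gives $x_{k+1}=c\one+BWy_k$ and $y_{k+1}=(I+BH)Wy_k$. Hence $x_{k+1}-\bm\alpha_{k+1}y_{k+1}=c\one$, and so $x_{k+2}=c\one$. Finally, $y_{k+2}=W(I+BH)Wy_k-BHWy_k=Y_By_k$.
\end{IEEEproof}

We call the pair~\eqref{eq:excursion} an \emph{excursion of length $B$}. In~\eqref{eq:YB}, the stepsize does multiply the Laplacian $L$. An iteration with zero stepsizes is called \emph{idle}. It also preserves $x_k=c\one$, and it maps $y_k$ to $Wy_k$.

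\section{Optimal Schedule for Uniform Curvatures}\label{sec:uniform}
Let $H=\bar hI$ and $\nu=\sigma$. For $n\ge1$, define
\begin{equation}\label{eq:en}
e_n:=\min_{z_1,\dots,z_n\in[-\sigma,\sigma]}\ \max_{|\lambda|\le\sigma}\ |\lambda|^{n+1}\prod_{j=1}^n\frac{|\lambda-z_j|}{1-z_j}.
\end{equation}

\begin{theorem}[Minimax schedule]\label{thm:uniform}
Consider the worst case of $\|x_{2n+1}-x^\star\one\|/\|x_0-b\|$ over all $W$, all $b$, and all $x_0=c\one\neq b$. Its minimum over all common schedules that do not depend on $W$ equals $e_n/(1+e_n)$. It is attained by
\begin{equation*}
\bar h\alpha_{2j-2}=-\frac{z_j}{1-z_j},\quad \bar h\alpha_{2j-1}=z_j,\quad \bar h\alpha_{2n}=\frac1{1+e_n},
\end{equation*}
for $j=1,\dots,n$, where $(z_j)$ is a minimizer in~\eqref{eq:en}. Moreover,
\begin{equation}\label{eq:en_bounds}
\frac1{T_{2n+1}(1/\sigma)}\le e_n\le\frac{\sigma^{n+1}}{T_n(1/\sigma)}.
\end{equation}
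\end{theorem}
\begin{IEEEproof}
After scaling and translation, we may take $\bar h=1$ and $c=0$, so that $y_0=-b$. Along an eigenvector of $W$ with eigenvalue $\lambda\neq0$, the variables $\tilde x_k=\lambda^{-k}x_k$ and $\tilde y_k=\lambda^{-k}y_k$ obey
\begin{equation*}
\tilde x_{k+1}=\tilde x_k-\alpha_k\tilde y_k,\quad
\tilde y_{k+1}=(1-\alpha_k)\tilde y_k+(1-\lambda^{-1})\tilde x_k.
\end{equation*}
Since $\tilde x_0=0$, induction shows that $\tilde x_k$ and $\tilde y_k$ are polynomials in $\lambda^{-1}$ of degrees at most $\lfloor(k-1)/2\rfloor$ and $\lfloor k/2\rfloor$. Thus $x_{2n+1}=-\varphi(W)y_0$, where $\varphi(\lambda)=\lambda^{n+1}Q(\lambda)$ and $\deg Q\le n$. The error is $(P-\varphi(W))y_0$. Every $\lambda\in[-\sigma,\sigma]$ occurs in a network of two agents, so the worst case equals
\begin{equation}\label{eq:worst}
\max\Big\{|1-\varphi(1)|,\ \max_{|\lambda|\le\sigma}|\varphi(\lambda)|\Big\}.
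\end{equation}

If $Q(1)\neq0$, then $Q(\lambda)/Q(1)=\prod_{j=1}^n(1-v_j(1-\lambda))$ for some $v_j\in\mathbb C$. Each factor has modulus $(1-\lambda)|(1-\lambda)^{-1}-v_j|$. For $|\lambda|\le\sigma$, this does not increase when $v_j$ is projected onto the interval $[(1+\sigma)^{-1},(1-\sigma)^{-1}]$. Writing the projection as $1/(1-z_j)$ gives $\max_{|\lambda|\le\sigma}|\varphi|\ge|\varphi(1)|e_n$. Hence~\eqref{eq:worst} is at least $e_n/(1+e_n)$, and this is also true if $Q(1)=0$.

The stated schedule consists of excursions of lengths $z_j/(1-z_j)$, followed by one last step. By Lemma~\ref{lem:excursion}, the $j$th excursion multiplies the tracker by $W(W-z_jI)/(1-z_j)$, so the lower bound is attained. The left inequality in~\eqref{eq:en_bounds} is the extremal property of $T_{2n+1}$. The right one follows by taking the zeros of $T_n(\lambda/\sigma)$ as the $z_j$.
\end{IEEEproof}

By~\eqref{eq:cheb}, the asymptotic factor per iteration is at most $\sqrt{\sigma\rc}$, which behaves as $1-\sqrt{(1-\sigma)/2}$ when $\sigma\to1$. The best constant stepsize gives $\sqrt\sigma\approx1-(1-\sigma)/2$.

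\section{Accelerating Schedule in the General Case}\label{sec:general}
With heterogeneous curvatures, the matrices $Y_B$ do not commute, and they do not fix the vector $\one$. We deal with the first difficulty in Sections~\ref{sec:pencil} and~\ref{sec:select}, and with the second through the last stepsize.

A \emph{word} is a finite concatenation of idle iterations and excursions of nonnegative length. Started at $x=c\one$, it returns to $c\one$ and multiplies the tracker by a matrix $Y$ with $\one^\top Y=\one^\top$. We fix an odd integer $q\ge5$ with $2q\nu^{q-1}\le1$. For instance, $q=5$ works whenever $\nu\le1/2$. We call a number $\theta$ \emph{admissible} if
\begin{equation}\label{eq:theta}
1/\kappa\le\theta h_i\le1\qquad\text{for all }i.
\end{equation}
By Assumption~\ref{ass:cost}, the admissible numbers form an interval of positive length.

\begin{theorem}[Acceleration under heterogeneous curvatures]\label{thm:general}
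Let Assumptions~\ref{ass:graph} and~\ref{ass:cost} hold, and let $\epsilon\in(0,1/2]$. There is a word with
\begin{equation}\label{eq:length}
n\le C_\epsilon\,q\,\kappa^{14}\,(1-\sigma)^{-1/2-\epsilon}
\end{equation}
iterations, where $C_\epsilon$ depends only on $\epsilon$, that has the following properties. The word depends only on $(\epsilon,\sigma,q,\kappa)$, except that all its excursion lengths are proportional to a parameter $\theta$. Let $Y$ be its matrix, let $\widehat h_r:=Y^rh$, and repeat the word from $x_0=c\one$.
\begin{enumerate}
\item[(i)] For every admissible $\theta$ and every $r\ge0$,
\begin{equation*}
\|y_{rn}-(c-x^\star)\widehat h_r\|\le\sqrt{\frac2{1-\sigma}}\ 4^{-r}\|g^\star\|.
\end{equation*}
\item[(ii)] For all but countably many admissible $\theta$, the number $\omega:=\inf_{i,r}|\widehat h_{i,r}|$ is positive. For every $r$, stopping after one more iteration with $\alpha_{i,rn}=1/\widehat h_{i,r}$ then gives
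\begin{equation*}
\|x_{rn+1}-x^\star\one\|\le\frac1\omega\sqrt{\frac2{1-\sigma}}\ 4^{-r}\|g^\star\|.
\end{equation*}
\end{enumerate}
\end{theorem}

The convergence factor is therefore at most $4^{-1/n}$. Only the last stepsize uses information about $W$ beyond $\sigma$ and $\nu$, and it does not depend on $b$. Agent $i$ obtains $\widehat h_{i,r}$ as its own tracker when the same schedule is run from $x_0=0$ with $b=-\one$. This can be done offline or in parallel, and it takes the place of the estimator of $\bar h$ in~\cite{wang}.

\subsection{Making the Excursions Nearly Commute}\label{sec:pencil}
Every word leaves $\one^\perp$ invariant, and $L$ is positive definite there. In the coordinates $L^{-1/2}y$ on $\one^\perp$, the matrix $W$ is unchanged and $LH$ becomes the symmetric operator
\begin{equation*}
L_H:=L^{1/2}HL^{1/2},\qquad L/\kappa\preceq\theta L_H\preceq L.
\end{equation*}
We say that a word \emph{realizes} the operator that it induces in these coordinates. Realizable operators are closed under products. However, a word cannot form sums, so a polynomial in $L_H$ alone is not directly available.

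\begin{definition}
A pair $(K,M)$ of symmetric operators on $\one^\perp$ is an \emph{$(n,\chi)$-pencil}, with $\chi\ge1$, if $I-K-BM$ is realized by a word of $n$ iterations for every $B\ge0$, and
\begin{gather}
(1-\sigma)I\preceq K\preceq\tfrac{11}{10}I,\label{eq:Krange}\\
0\preceq M\preceq K\preceq\chi M+4K^2.\label{eq:match}
\end{gather}
\end{definition}

When $\chi$ is close to $1$, condition~\eqref{eq:match} says that $M$ is close to $K$ on the slow modes. There the realizable operators behave like the commuting family $I-(1+B)K$.

\begin{lemma}[Initial pencil]\label{lem:initial}
Let $m=(q-1)/2$. The pair $K=I-W^q$, $M=q\theta\,W^mL_HW^m$ is a $(q,\kappa)$-pencil.
\end{lemma}
\begin{IEEEproof}
The word with matrix $W^mY_{q\theta B}W^{m-1}$ has $q$ iterations and realizes $I-K-BM$. Put $\psi(\lambda)=q(1-\lambda)\lambda^{q-1}$ and $a(\lambda)=1-\lambda^q$. Then $\psi(W)/\kappa\preceq M\preceq\psi(W)$, so~\eqref{eq:match} follows from $a-a^2\le\psi\le a$. For $\lambda\in[0,1]$, these inequalities follow from $q\lambda^{q-1}\le\sum_{i<q}\lambda^i\le q$ and $a-a^2=a\lambda^q$. For $\lambda\in[-\nu,0]$, they follow from $0\le\psi\le1\le a$. Finally, $1-\sigma\le a\le1+\nu^q\le11/10$ on $[-\nu,\sigma]$.
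\end{IEEEproof}

The next lemma shows that the mismatch $\chi-1$ can be reduced geometrically, however large it is at the start.

\begin{lemma}[Contraction of the mismatch]\label{lem:contract}
Let $(K,M)$ be an $(n,\chi)$-pencil. Put $S=I-K$ and $Z=SMS$. Then
\begin{equation*}
K^+=I-S^3+\tfrac14Z,\qquad M^+=\tfrac{13}4Z
\end{equation*}
form a $(3n,\chi^+)$-pencil with $\chi^+=1+\frac{12}{13}(\chi-1)$.
\end{lemma}
\begin{IEEEproof}
The operator $S$ is realized by taking $B=0$, and
\begin{equation*}
I-K^+-BM^+=S\big(I-K-(\tfrac14+\tfrac{13}4B)M\big)S.
\end{equation*}
This proves realizability in $3n$ iterations. Below, $u\in[-\frac1{10},\sigma]$ denotes an eigenvalue of $S$, and $\mu=1-u$.

We have $0\preceq Z\preceq S^2K$. Since $1-u^3\ge1-\sigma$ and
\begin{equation*}
1-u^3+\tfrac14u^2\mu=1+\tfrac14u^2(1-5u)\le\tfrac{11}{10},
\end{equation*}
the operator $K^+$ satisfies~\eqref{eq:Krange}. Also $1-u^3-3u^2\mu=\mu^2(1+2u)\ge0$, so $3Z\preceq I-S^3$. This is the inequality $M^+\preceq K^+$.

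It remains to prove the last inequality in~\eqref{eq:match}. Write
\begin{equation*}
Z=\chi^{-1}S^2(K-4K^2)+X.
\end{equation*}
By~\eqref{eq:match}, $0\preceq X\preceq S^2(K+4K^2)\preceq I$. Direct substitution gives
\begin{equation*}
K^+-\chi^+M^+=\varphi(S)-3\chi X,\qquad K^+=g(S)+\tfrac14X,
\end{equation*}
where
\begin{align*}
\varphi(u)&=\mu^2(1+2u+12u^2),\\
g(u)&=\mu\Big(1+u+u^2-\frac{u^2(3-4u)}{4\chi}\Big)\ge\mu\big(\tfrac{15}{16}+u+u^2\big).
\end{align*}
The last step uses $u^2(3-4u)\le1/4$. Therefore,
\begin{equation*}
\frac{2g^2-\varphi}{\mu^2}\ge2u^4+4u^3-\tfrac{25}4u^2+\tfrac74u+\tfrac{97}{128}.
\end{equation*}
For $u\ge0$, the right-hand side is nonnegative because $4u^3+\frac74u\ge5u^2$ and $2u^4+\frac12\ge2u^2$. For $-\frac1{10}\le u<0$, the constant term dominates. Hence
\begin{equation*}
\varphi(S)\preceq2\big(K^+-\tfrac14X\big)^2\preceq4(K^+)^2+\tfrac14X^2.
\end{equation*}
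Since $\frac14X^2\preceq3\chi X$, we obtain $K^+-\chi^+M^+\preceq4(K^+)^2$.
\end{IEEEproof}

\subsection{Multilevel Stepsize Selection}\label{sec:select}
A long step amplifies any remaining mismatch by as much as $1/(1-\sigma)$. Nevertheless, if the long steps are arranged recursively, a mismatch that is only polylogarithmically small can be tolerated.

\begin{lemma}[Robust acceleration]\label{lem:accelerate}
For each $\epsilon\in(0,1/2]$, there are constants $\Lambda>2$ and $C_1\ge1$ with the following property. Let
\begin{equation*}
J=\Big\lceil\log_\Lambda\frac1{1-\sigma}\Big\rceil,\qquad \delta=(2C_1J)^{-2}.
\end{equation*}
For every $(n_1,1+\delta)$-pencil, some product of at most $3\lceil1/\delta\rceil\Lambda^{J(1+\epsilon)/2}$ operators $I-K-BM$, with $B\ge0$, has norm at most $1/4$. The sequence of values of $B$ depends only on $\epsilon$ and $\sigma$.
\end{lemma}
\begin{IEEEproof}
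See Appendix~\ref{app:accelerate}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Take $J$ and $\delta$ from Lemma~\ref{lem:accelerate}. Apply Lemma~\ref{lem:contract} to the pencil of Lemma~\ref{lem:initial} a total of $\lceil\log(\kappa/\delta)/\log(13/12)\rceil$ times. Since $\log3<14\log(13/12)$, we obtain an $(n_1,1+\delta)$-pencil with $n_1\le3q(\kappa/\delta)^{14}$. Lemma~\ref{lem:accelerate} then gives a word of at most
\begin{equation*}
18\,q\,\kappa^{14}\delta^{-15}\Big(\frac{\Lambda}{1-\sigma}\Big)^{(1+\epsilon)/2}
\end{equation*}
iterations that realizes an operator of norm at most $1/4$. The factor $\delta^{-15}$ is polylogarithmic in $1/(1-\sigma)$, so~\eqref{eq:length} holds. The parameter $\theta$ enters only through Lemma~\ref{lem:initial}, as a common factor of all excursion lengths.

On $\one^\perp$, we have $(1-\sigma)I\preceq L\preceq2I$. Hence
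\begin{equation}\label{eq:contract}
\|Y^rg\|\le\sqrt{2/(1-\sigma)}\ 4^{-r}\|g\|\qquad\text{for }g\in\one^\perp.
\end{equation}
Since $y_0=(c-x^\star)h+g^\star$, Lemma~\ref{lem:excursion} gives $x_{rn}=c\one$ and $y_{rn}=(c-x^\star)\widehat h_r+Y^rg^\star$. This proves~(i). With the last stepsizes of~(ii),
\begin{equation*}
x_{rn+1}-x^\star\one=-W\operatorname{diag}(\widehat h_r)^{-1}Y^rg^\star,
\end{equation*}
which gives the error bound.

It remains to show that $\omega>0$. The matrix $Y$ is polynomial in $\theta$, and it equals $W^n$ at $\theta=0$. Each $\widehat h_{i,r}$ is thus a polynomial in $\theta$ that is positive at $0$, so it has finitely many zeros. For admissible $\theta$, \eqref{eq:contract} and $\one^\top Y=\one^\top$ show that $I-Y+P$ is invertible. The vector $\widehat h_\infty:=\bar h(I-Y+P)^{-1}\one$ is fixed by $Y$ and has mean $\bar h$, so $\widehat h_r\to\widehat h_\infty$ by~\eqref{eq:contract}. Its entries are rational in $\theta$ and equal $\bar h$ at $\theta=0$, so they too have finitely many zeros. Outside the countable union of all these zeros, $\omega>0$.
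\end{IEEEproof}

\begin{remark}[Sharpness of the exponent]
For uniform curvatures, $\widehat h_r=\bar h\one$, and the whole schedule is common and independent of $W$. The error of any such schedule is $(P-\varphi(W))y_0/\bar h$ for a polynomial $\varphi$ of degree at most $k$. The Chebyshev bound on $[0,\sigma]$ then forces a worst-case factor of $1-O(\sqrt{1-\sigma})$. Hence the exponent $1/2$ cannot be lowered for rules of this kind. The power of $\kappa$ in~\eqref{eq:length} has not been optimized.
\end{remark}

\section{Periodic Positive Uncoordinated Stepsizes}\label{sec:periodic}
Theorem~\ref{thm:general} keeps $W$ as given. In return, it uses negative stepsizes, a common initial point, and a special last step. We also have no uniform lower bound on $\omega$. All these restrictions disappear if the agents replace $W$, once and for all, by
\begin{equation*}
W_\tau:=I-\tau L,\qquad0<\tau<1.
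\end{equation*}
These weights are again symmetric and doubly stochastic on the same graph. Their spectral gap is $\tau$ times that of $W$.

\begin{theorem}[Periodic schedule]\label{thm:periodic}
Let Assumptions~\ref{ass:graph} and~\ref{ass:cost} hold. There are $\tau$, a period $n=O(\log(2\kappa)/\sqrt{1-\sigma})$, and positive functions $a_0,\dots,a_{n-1}$, all depending only on $(\sigma,\kappa)$, with the following property. Run~\eqref{eq:dgt} with the matrix $W_\tau$ and the stepsizes
\begin{equation*}
\alpha_{i,k}=a_{k\bmod n}(h_i/\bar h)/\bar h.
\end{equation*}
Then, for every $x_0$, each period multiplies the norm of $(x_k-x^\star\one,\ y_k/\bar h)$ by at most $\frac12\rc^{n/12}$. In particular, the convergence factor is at most $\rc^{1/12}$, for every $\kappa$.
\end{theorem}
\begin{IEEEproof}
Take $\bar h=1$ and $x^\star=0$. The subspace $\one^\top(y-Hx)=0$ contains the initial state and is invariant. Put $\xi=x-H^{-1}y$ and $\pi=I-H\bm\alpha$. The stepsizes are positive exactly when the diagonal entries of $\pi$ are below $1$. One iteration reads
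\begin{align*}
\xi^+&=\xi+\tau H^{-1}Ly,\\
y^+&=\pi y-\tau HLH^{-1}\pi y-\tau Ly-\tau HL\xi.
\end{align*}
We assign a \emph{level} $\ell\in[-1,1]$ to each time and write $y=\tau^\ell v$. To pass from level $\ell$ to level $\ell'\le\ell+1$, we use $\pi=\tau^{\ell'-\ell}G$, where $G$ is diagonal and independent of $\tau$. Then
\begin{align*}
\xi^+&=\xi+\tau^{1+\ell}H^{-1}Lv,\\
v^+&=Gv-\tau HLH^{-1}Gv-\tau^{1+\ell-\ell'}Lv-\tau^{1-\ell'}HL\xi.
\end{align*}
As $\tau\to0$, only the terms with exponent zero survive. Fix $r\in[1-\sigma,1+\sigma]$ and consider two blocks in this limit.

\emph{Tracker block.} Use the levels $0,0,-1,0$, with $G=-I$, $-I/r$, $rI$. After two steps, $v=y/r$. The third step gives $y^+=(I-L/r)y$ and $\xi^+=\xi+H^{-1}Ly/r$. Thus $x$ is unchanged and $y$ is multiplied by $I-L/r$.

\emph{Estimate block.} Use the levels $0,-\frac12,\frac12,1,0,0$, with $G=-H^{-1}/r$, $rI$, $-rH$, $-I/r$, $-I$. Here $\xi$ does not change. Put $e=H^{-1}y$ and $e'=(I-L/r)e-L\xi/r$. The successive values of $v$ are
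\begin{equation*}
-e/r,\quad-(I-L/r)e,\quad rHe',\quad-He',\quad He'.
\end{equation*}
Since $x=\xi+e$, the block multiplies $x$ by $I-L/r$ and preserves $y-Hx$.

A \emph{sweep} consists of $m$ blocks of one type, with $1-r$ running through the zeros of $T_m(\lambda/\sigma)$. The product of the factors $I-L/r$ is a matrix $\Omega$ with $\|\Omega-P\|\le2\rc^m$ and $\|\Omega\|\le1$. One period consists of an estimate sweep, a tracker sweep, one step with $\bm\alpha=I$ at level $0$, and another tracker sweep. Its length is $n=11m+1$, and all its stepsizes are positive for small $\tau$.

Suppose first that $\Omega$ is replaced by $P$. Since $P(y-Hx)=0$ and $PHP=P$, the four stages map $(x,y)$ successively to
\begin{gather*}
(Px,\ y-Hx+HPx),\qquad(Px,\ Px),\\
(0,\ (I-H)Px),\qquad(0,\ 0).
\end{gather*}
Since $\|H\|\le\kappa$, the limiting period map therefore has norm at most $c\kappa^2\rc^m$ on the invariant subspace, where $c\ge1$ is an absolute constant. Choose the least $m$ with $4c\kappa^2\rc^{(m-1)/12}\le1$. Then $n$ has the stated order.

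Each of the $n$ scaled iteration matrices is bounded and converges in norm as $\tau\to0$, uniformly over all instances with the given $(\sigma,\kappa)$. Hence, for some $\tau$ depending only on $(\sigma,\kappa)$, the true period map has norm at most $2c\kappa^2\rc^m\le\frac12\rc^{n/12}$.
\end{IEEEproof}

The proof does not quantify $\tau$, and some stepsizes are of order $1/\tau$.

\begin{remark}[Vector-valued quadratics]
Theorems~\ref{thm:general} and~\ref{thm:periodic} extend to Hessians $H_i\succ0$ that need not commute, provided that the agents may use matrix stepsizes. In that case $\kappa$ bounds the ratio of the extreme eigenvalues of all the $H_i$. The return step in~\eqref{eq:excursion} becomes $B(I+BH_i)^{-1}$, the number $\widehat h_{i,r}$ becomes a square block, and $\omega$ is the infimum of the smallest singular values of these blocks. The argument for $\omega>0$ is applied to their determinants. The middle step in Theorem~\ref{thm:periodic} uses the inverse of the average Hessian. The proofs are otherwise unchanged.
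\end{remark}

\section{Numerical Examples}\label{sec:examples}
Table~\ref{tab:iterations} evaluates the formulas of Section~\ref{sec:uniform}. The first row uses the asymptotic factor $\sqrt\sigma$. The other two use the upper bound in~\eqref{eq:en_bounds} and the Chebyshev lower bound.

\begin{table}[h]
\centering
\caption{Iterations for relative error $10^{-6}$, uniform curvatures}
\label{tab:iterations}
\begin{tabular}{lcc}
\toprule
 & $\sigma=0.99$ & $\sigma=0.9999$\\
\midrule
Best constant stepsize & $\approx2750$ & $\approx276000$\\
Schedule of Theorem~\ref{thm:uniform} & $\le193$ & $\le2039$\\
Any common schedule & $\ge103$ & $\ge1026$\\
\bottomrule
\end{tabular}
\end{table}

The second example illustrates an excursion and the last step under heterogeneous curvatures. Take two agents with self-weights $3/4$, $h=(1,3)$, $b=(4,0)$, and $x_0=0$, so that $x^\star=1$. The excursion with $B=1/2$ uses the stepsizes $(-\frac12,-\frac12)$ and then $(\frac13,\frac15)$. It gives $x_1=(-\frac32,-\frac12)$, $x_2=0$, and $y_2=(-\frac52,-\frac32)$. Since $Y_Bh=(\frac52,\frac32)$, the last stepsizes are $(\frac25,\frac23)$, and $x_3=(1,1)$ exactly.

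\section{Conclusion}\label{sec:conclusion}
The mixing rate does not limit DGT on quadratic costs. Stepsize schedules reduce the number of iterations per digit from order $(1-\sigma)^{-1}$ to the Chebyshev order $(1-\sigma)^{-1/2}$. For heterogeneous curvatures, this holds up to an arbitrarily small loss in the exponent with the given weights, and with no loss after a static rescaling of the weights.

Three questions remain open. The first is whether the constant $1/\omega$ in Theorem~\ref{thm:general} can be bounded uniformly. The second is whether a common schedule can accelerate DGT under heterogeneous curvatures. The third is whether any acceleration survives for general smooth strongly convex costs, where no prescribed step returns exactly to the starting point.

\appendices
\section{Proof of Lemma~\ref{lem:accelerate}}\label{app:accelerate}
Choose an odd integer $d$ so large that $\Lambda:=d^2/2$ satisfies $6d\le\Lambda^{(1+\epsilon)/2}$, and put $R=3(d-1)$. Then $2(R+1)\le\Lambda$. Throughout, $C$ denotes constants that depend only on $d$, and $\mu\in(0,\frac{11}{10}]$ denotes an eigenvalue of $K$. Note that $|1-\mu|\le e^{-\mu}$.

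\subsubsection*{Construction}
Let $m=\lceil1/\delta\rceil\ge4$ and $S=(I-K)^m$. For $B\ge1$, define
\begin{equation*}
\Gamma_B:=S\big(I-K-(B-1)M\big)S.
\end{equation*}
By~\eqref{eq:match}, the operator $D=K-M$ satisfies $0\preceq D\preceq\delta K+4K^2$. Since $4\mu e^{-2m\mu}\le1/m\le\delta$, we get $0\preceq SDS\preceq2\delta K$. Hence
\begin{equation}\label{eq:gate}
\Gamma_B=\gamma_B(K)+K^{1/2}\Delta_BK^{1/2},\qquad\|\Delta_B\|\le2\delta B,
\end{equation}
where $\gamma_B(\mu)=(1-\mu)^{2m}(1-B\mu)$.

Let $\Pi$ be the polynomial of degree $(d-1)/2$ defined by
\begin{equation*}
\Pi(2\sin^2\vartheta)=\frac{\sin d\vartheta}{d\sin\vartheta}.
\end{equation*}
Its zeros are $2\sin^2(\pi l/d)$, for $1\le l\le(d-1)/2$, and they lie in $[4/\Lambda,2)$. Write $\Pi(s)^6=\prod_{l=1}^R(1-s/\varrho_l)$. Put $t_j=m\Lambda^j$ and $\Gamma_{j,l}=\Gamma_{t_j/\varrho_l}$, and define
\begin{equation}\label{eq:recursion}
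F_0=(I-K)^{3m},\quad F_{j+1}=F_j\,\Gamma_{j,R}\,F_j\cdots F_j\,\Gamma_{j,1}\,F_j.
\end{equation}
The operator $F_0$ and each $\Gamma_B$ have at most $3m$ factors. Each level multiplies the number of factors by at most $2R+1\le6d$. Thus $F_J$ has the required length, and we must show that $\|F_J\|\le1/4$.

\subsubsection*{Nominal recursion}
Let $p_j(K)$ be the operator obtained from~\eqref{eq:recursion} when every $\Gamma_{j,l}$ is replaced by its part $\gamma_{j,l}(K)$ in~\eqref{eq:gate}. We claim that
\begin{equation}\label{eq:nominal}
|p_j(\mu)|\le\min\{1,s^{-3}\},\qquad s:=t_j\mu.
\end{equation}
This holds for $j=0$, and $|p_{j+1}|\le\Pi(s)^6|p_j|^{R+1}$. For $s\le2$, the definition of $\Pi$ gives $\Pi(s)^6\le\min\{1,(\Lambda s)^{-3}\}$. For $s>2$, the identity $\prod_l\sin^2(\pi l/d)=d/2^{d-1}$ gives $\Pi(s)^6\le d^{-6}(2s)^R$. Hence
\begin{equation*}
|p_{j+1}|\le d^{-6}s^{-3}(2/s^2)^R\le(\Lambda s)^{-3}.
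\end{equation*}
This proves~\eqref{eq:nominal}. Since $|\gamma_{j,l}|\le|1-s/\varrho_l|$, we also have
\begin{gather}
|\gamma_{j,l}|\le C(1+s),\qquad|\gamma_{j,l}\,p_j|\le C(1+s)^{-2},\label{eq:pair}\\
|\gamma_{j,l}\,p_j|\le1\quad\text{unless}\quad1/\Lambda<s<\Lambda.\label{eq:pair1}
\end{gather}

\subsubsection*{One level of the error}
Let $E_j=F_j-p_j(K)$, so that $E_0=0$. Define
\begin{equation*}
\phi_j(\mu)=\frac{\sqrt{t_j\mu}}{1+t_j\mu},\qquad\|E\|_j=\|\phi_j(K)^{-1}E\,\phi_j(K)^{-1}\|,
\end{equation*}
and put $\zeta_j=\|E_j\|_j$. Then $\|E\|\le\frac14\|E\|_j$ and $\|E\|_{j+1}\le\Lambda\|E\|_j$.

Expand~\eqref{eq:recursion}, choosing in each factor either the nominal part or the error. An \emph{$F$-error} has the form $\phi_j(K)E'\phi_j(K)$ with $\|E'\|=\zeta_j$. By~\eqref{eq:gate}, a \emph{$\Gamma$-error} has the form $(t_jK)^{1/2}\Delta'(t_jK)^{1/2}$ with $\|\Delta'\|\le C\delta$. The terms whose only error is a single $F$-error sum to
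\begin{equation*}
\mathcal T_j(E_j):=\sum_{l=0}^RU_{j,l}(K)\,E_j\,V_{j,l}(K),
\end{equation*}
where $U_{j,l}=\prod_{l'>l}\gamma_{j,l'}p_j$ and $V_{j,l}=\prod_{l'\le l}\gamma_{j,l'}p_j$. Let $\mathcal R_{j+1}$ be the sum of all other terms that contain an error. Then
\begin{equation}\label{eq:error}
E_{j+1}=\mathcal T_j(E_j)+\mathcal R_{j+1}.
\end{equation}

Multiply a term of $\mathcal R_{j+1}$ by $\phi_j(K)^{-1}$ on both sides. The result alternates operators $E'$ or $\Delta'$ with scalar functions of $K$. Up to products of pairs $\gamma_{j,l}p_j$, which are bounded by~\eqref{eq:pair}, these functions are:
\begin{itemize}
\item $\phi_j^2\gamma_{j,l}$, between two $F$-errors;
\item $\phi_j\sqrt s$, between an $F$-error and a $\Gamma$-error;
\item $s\,p_j$, between two $\Gamma$-errors;
\item $1$ or $(1+s)p_j$, at either end.
\end{itemize}
All of them are bounded by $C$, because $\phi_j^2\le1/(1+s)$ and $|p_j|\le2/(1+s)$. Each term contains a $\Gamma$-error or at least two $F$-errors. Therefore, if $\zeta_j\le1$,
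\begin{equation}\label{eq:remainder}
\|\mathcal R_{j+1}\|_{j+1}\le C(\delta+\zeta_j^2).
\end{equation}

\subsubsection*{Propagation across levels}
We claim that, for all $i<j$,
\begin{equation}\label{eq:propagate}
\|\mathcal T_{j-1}\cdots\mathcal T_i(E)\|_j\le C\|E\|_i,
\end{equation}
with a constant independent of $j-i$. The operator on the left is the sum of $U(K)EV(K)$ over all index paths $(l_i,\dots,l_{j-1})$, where $U=\prod_aU_{a,l_a}$ and $V=\prod_aV_{a,l_a}$. Let $a_U$ be the largest $a$ with $l_a\ne R$, and let $a_V$ be the largest $a$ with $l_a\ne0$. If there is no such index, the value is taken to be $i$.

For a fixed $\mu$, the exception in~\eqref{eq:pair1} occurs at no more than two levels. Together with~\eqref{eq:pair}, this shows that either $U=1$ and $a_U=i$, or $|U|\le C/(1+t_{a_U}\mu)$. In both cases,
\begin{equation*}
|U|\,\frac{\phi_i}{\phi_j}=|U|\sqrt{\frac{t_i}{t_j}}\,\frac{1+t_j\mu}{1+t_i\mu}\le C\,\frac{\sqrt{t_it_j}}{t_{a_U}}.
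\end{equation*}
The same bound holds for $V$, with $a_V$ in place of $a_U$. Since $l_{j-1}$ cannot equal both $0$ and $R$, we have $\max\{a_U,a_V\}=j-1$. Hence a path with $\min\{a_U,a_V\}=a$ contributes at most $C\Lambda^{-(a-i)}\|E\|_i$. Such a path has all its indices above level $a$ equal to $R$, or all equal to $0$. There are thus at most $2(R+1)^{a-i+1}$ such paths. Since $R+1\le\Lambda/2$, summing over $a$ proves~\eqref{eq:propagate}.

\subsubsection*{Conclusion}
Iterate~\eqref{eq:error} and apply~\eqref{eq:remainder} and~\eqref{eq:propagate}. This gives a constant $C_1\ge1$, depending only on $d$, such that
\begin{equation*}
\zeta_j\le C_1\sum_{i<j}(\delta+\zeta_i^2)
\end{equation*}
as long as $\zeta_0,\dots,\zeta_{j-1}\le1$. With $\delta=(2C_1J)^{-2}$, induction gives $\zeta_j\le2C_1J\delta=\sqrt\delta\le1/2$ for all $j\le J$. Hence $\|E_J\|\le1/8$. By~\eqref{eq:Krange}, $t_J\mu\ge m\ge4$, so~\eqref{eq:nominal} gives $\|p_J(K)\|\le1/64$. Therefore $\|F_J\|\le1/4$. \hfill\IEEEQED

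\begin{thebibliography}{99}
\bibitem{next} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~2, 2016.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{quli} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.
\bibitem{koloskova} A. Koloskova, T. Lin, and S. U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{tian} Q. Tian, L. Chai, and J. Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.
\bibitem{adgt} D. Ghaderyan and S. Werner, ``AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes,'' arXiv:2504.15196, 2025.
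\bibitem{wang} Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato, ``Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs,'' arXiv:2608.03548, 2026.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{kovalev} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{ogt} Z. Song, L. Shi, S. Pu, and M. Yan, ``Optimal gradient tracking for decentralized optimization,'' \emph{Math. Program.}, vol.~207, 2024.
\bibitem{young} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{J. Math. and Phys.}, vol.~32, 1953.
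\bibitem{silver} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule,'' \emph{J. ACM}, vol.~72, no.~2, 2025.
\bibitem{negative} H. Shugart and J. M. Altschuler, ``Negative stepsizes make gradient-descent-ascent converge,'' arXiv:2505.01423, 2025.
\bibitem{amli} O. Axelsson and P. S. Vassilevski, ``Algebraic multilevel preconditioning methods. I,'' \emph{Numer. Math.}, vol.~56, 1989.
\bibitem{fractal} N. Agarwal, S. Goel, and C. Zhang, ``Acceleration via fractal learning rate schedules,'' in \emph{Proc. ICML}, 2021.
\bibitem{pushsum} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. FOCS}, 2003.
\bibitem{nrc} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, ``Newton--Raphson consensus for distributed convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~4, 2016.
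\bibitem{rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed. Wiley, 1990.
\end{thebibliography}

\end{document}
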